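# Commitment without Observation: How Much an Opaque Learning Algorithm Can Earn

Claude

*Autonomous unpublished manuscript*

A firm delegates its choice of quality to a $Q$-learning algorithm, and its consumers observe nothing about current or past play. Waizmann (2024) shows that such an opaque algorithm can match every pure equilibrium payoff of a strategic firm. We determine how far this result can be improved in two-by-two quality games with unbounded sub-Gaussian payoff shocks. If selling high quality is more profitable than the Nash outcome, the supremum of long-run profits over the algorithm's parameters equals the mixed Stackelberg payoff. No behavior can earn more. This value strictly exceeds the algorithm's payoff when its action is observed, while a strategic firm with a hidden history earns only the Nash payoff, even if it randomizes. If selling high quality is less profitable than the Nash outcome, every admissible $Q$-learning algorithm earns the Nash payoff. The construction obeys Waizmann's restrictions on the parameters, but its step sizes are not monotone and are tailored to the game.

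# 1. Introduction

Commitment is usually valuable only when others can observe it. A seller who is tempted to cut quality is disciplined by consumers who inspect the product or consult the seller's record. If consumers can do neither, they expect low quality and refuse to buy.

Waizmann (2024) studies this problem when the firm uses an $\varepsilon$-greedy $Q$-learning algorithm whose parameters are common knowledge. He calls the algorithm opaque if consumers do not see its inputs. His Theorem 4 shows that the best opaque algorithm earns at least as much as a strategic firm does in any pure equilibrium, and his Example 4 shows that the inequality can be strict.

This leaves open whether the algorithm has any advantage over a firm that can randomize. In that example, the algorithm is shown to earn at least $1$, while the stage game has a mixed equilibrium worth $5/2$. It also leaves the size of the advantage open. One might expect the advantage to vanish when low quality is strictly dominant, because the algorithm experiments forever and learns a best response to any stationary behavior.

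We show that the advantage can be as large as consumer rationality permits. We consider games in which the firm chooses high or low quality, the consumer buys or refuses, and low quality is strictly dominant. Profits are subject to unbounded sub-Gaussian shocks. There are two results.

First, suppose that selling high quality is more profitable than the Nash outcome. Then there are admissible parameters under which consumers buy in almost every period, although the probability of high quality is only just large enough to persuade them. The algorithm thus comes arbitrarily close to the payoff from commitment to the best mixed action.

Second, this gives the exact value of the best opaque algorithm in these games. It is the mixed Stackelberg payoff under the condition just stated, and the Nash payoff under the reverse condition.

The mechanism rests on the fact that a consumer responds to the distribution over all possible runs of the algorithm. In some runs, the algorithm provides high quality because its estimate for low quality dates from a time when nobody bought. Experiments gradually correct this estimate. Just before the correction is complete, a rise in the step size sets off a short boycott, which lets other runs acquire the same pessimistic estimate. The runs take turns in this way forever.

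Section 2 describes the model and Section 3 states the results. Section 4 discusses earlier work, and Section 5 concludes. The Appendix contains the proofs.

# 2. Model and algorithm

## 2.1. Model

**Environment** In each period $t=0,1,\ldots$, the firm chooses quality $H$ or $L$, and a new consumer buys or refuses. The firm's expected payoffs are

| | buy | refuse |
|---|---|---|
| $H$ | $h$ | $w$ |
| $L$ | $g$ | $l$ |

where $g>\max\{h,l\}$, $\min\{h,l\}>w$, and $h\ne l$. The consumer strictly prefers to buy if the probability of $H$ exceeds $p\in(0,1)$, and to refuse if it is below $p$. We call this a *quality game*. Its unique Nash equilibrium pays the firm $l$.

Realized profits depend on iid shocks that nobody observes before acting. Thus the algorithm has a single state.

**Assumption 1.** *For each action profile, the firm's realized payoff is sub-Gaussian and is unbounded above and below.*

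The shocks may be discrete, and their variance may be arbitrarily small.

**Information** Consumers know the game, the date, and the algorithm's parameters. Unless stated otherwise, they observe nothing else. In an equilibrium, consumer $t$ best-responds to the unconditional probability $q_t$ that the firm plays $H$ in period $t$. An equilibrium exists by forward recursion.

**Example 1.** Let $(g,h,l,w)=(3,2,1,0)$ and $p=1/2$. These are the expected payoffs and the consumer's threshold in the second state of Waizmann's customer-service example. ■

## 2.2. Q-learning

The algorithm keeps estimates $Q(H)$ and $Q(L)$, starting from $Q^0$. With probability $\varepsilon^t$ it experiments with a uniformly drawn action. Otherwise it plays the *greedy* action, the one with the larger estimate. Ties are broken at random. If it plays $a$, has played $a$ exactly $n$ times before, and receives $r$, it replaces $Q(a)$ by
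$$(1-\alpha^n)Q(a)+\alpha^n r .$$

The parameters are *admissible* if they satisfy Waizmann's assumptions (Step-Size) and (Experimentation):
$$\sum_n\alpha^n=\infty,\qquad \sum_n(\alpha^n)^2<\infty,\qquad \alpha^{n+1}\ge\alpha^n(1-\alpha^{n+1}),\qquad \varepsilon^t\downarrow0,\qquad \sum_t\varepsilon^t=\infty .$$

The firm's *long-run payoff* is the limit inferior of its average expected payoff. Let $v_Q^*$ be its supremum over admissible parameters and equilibria.

# 3. Results

## 3.1. Benchmark

Suppose $h>l$. The pure Stackelberg payoff is $h$, and the mixed Stackelberg payoff is
$$V=ph+(1-p)g>h .$$

**Proposition 1.** *Consider a quality game with $h>l$, in which consumers observe nothing.*

1. *No behavior of the firm earns more than $V$ against best-responding consumers.*
2. *A strategic firm earns exactly $l$ in every Nash equilibrium of the repeated game, pure or mixed.*

*Proof in Appendix A.1.*

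## 3.2. Opaque algorithm

**Example 1** (continued)**.** Divide the possible runs of the algorithm into three cohorts, each with probability slightly above $1/4$, and a remainder that plays $L$. At a typical date, two cohorts play $H$ and one plays $L$. Hence $q_t$ is slightly above $1/2$, and consumers buy.

A cohort starts its turn on $H$ with $Q(L)\approx1$ and soon has $Q(H)\approx2$. Experiments move $Q(L)$ toward $3$. When $Q(L)$ has almost reached $2$, the step size rises sharply, and one bad payoff pushes $Q(H)$ below $Q(L)$. The cohort switches to $L$, and consumers stop buying.

The step size depends on how often an action has been played, and the cohorts have different counts. They therefore react differently to the boycott. The cohort that remains on $H$ has tiny steps and hardly changes its estimates. The other two have larger steps, and all their estimates fall to about $1$. Further rises in the step size return both to $H$, which ends the boycott.

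One of these two cohorts now has a large step size for $L$ and soon rediscovers it. The other has a small step size and begins a long turn on $H$. The original situation is restored with the roles rotated. ■

**Theorem 1** (Commitment without observation)**.** *Consider a quality game with $h>l$ that satisfies Assumption 1. For every $\eta>0$, there are admissible parameters and a set of periods of density one such that, in every equilibrium and in each of these periods, the consumer buys and*
$$p<q_t<p+\eta .$$
*The same holds if consumers receive a signal about the current action whose likelihood ratios are sufficiently close to one, given $\eta$.*

*Proof in Appendix A.2.*

The parameters are fixed in advance and depend on the game and on $\eta$. Although the step sizes rise infinitely often, they tend to zero and are square summable. Against stationary consumers, the same algorithm would learn to play $L$ almost surely.

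The main difficulty is that consumers must find it optimal both to start each boycott and to end it. If runs changed their actions gradually, the consumers' response would reverse the change as soon as $q_t$ crossed $p$. A whole cohort must therefore switch at almost the same date, and its estimates and counts must be known precisely. The large steps that cause the switch destroy some of this precision. The rotation gives each cohort time to recover it.

## 3.3. Comparison to a strategic firm

**Theorem 2** (Value of the best opaque algorithm)**.** *Consider a quality game that satisfies Assumption 1, in which consumers observe nothing.*

1. *If $h>l$, then $v_Q^*=ph+(1-p)g$.*
2. *If $h<l$, then all admissible parameters yield the long-run payoff $l$.*

*Proof in Appendix A.3.*

In Example 1, a strategic firm earns $1$. An algorithm whose action is perfectly observed earns $2$, by Waizmann's Theorem 1. An unobserved algorithm can earn arbitrarily close to $5/2$. If $h$ is close to $w$ and $p$ is small, the algorithm's advantage over both benchmarks is almost the entire payoff range $g-w$.

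The second part shows that the upper bound is not reached in every game. The value jumps at $h=l$, although the mixed Stackelberg payoff is continuous there.

# 4. Related literature

The model and the quantity $v_Q^*$ are due to Waizmann (2024). His Theorem 3 gives an opaque algorithm approximately the pure Stackelberg payoff for all admissible parameters, provided that signals are precise and the state space is rich. Our result needs neither signals nor states and gives a higher payoff, but only for selected parameters in quality games.

The idea that outdated estimates can sustain a dominated action is central to Banchio and Mantegazza (2023), who study several algorithms with constant learning rates. Calvano, Possnig, and Tolvanen (2026) study a learning sender in a cheap-talk game and find, in simulations, cycles that pay more than the best equilibrium. Their receiver knows the algorithm's current policy. Rewards also depend on the current policy in Bell et al. (2021). Here, consumers' behavior is independent of the realized run.

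Fudenberg and Levine (1992) obtain mixed commitment payoffs through reputation, which requires signals about past play. Bagwell (1995) shows that imperfect observation can remove the value of moving first in pure equilibria. Hofbauer and Sandholm (2011) show that dominated strategies can survive under evolutionary dynamics that do not converge.

Three ingredients of our argument have precedents. A learner's abandonment of an action after one bad draw is the hot-stove effect of Denrell and March (2001). Borkar (1998) imposes extra regularity on step sizes to control the relative speeds of asynchronous updates, and our construction exploits its absence. Finally, when $h<l$, the action $H$ is overwhelmed in the sense of Friedman and Shenker (1998). The second part of Theorem 2 is then a direct consequence of Waizmann's Lemma 1.

# 5. Conclusion

In quality games with $h>l$ and unbounded sub-Gaussian shocks, a commonly known step-size schedule is worth as much as commitment to a mixed action. Conditions that guarantee optimal learning in stationary environments therefore do not limit the firm's commitment power in these games.

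Our construction works over very long horizons. We do not determine whether the supremum is attained, what monotone step sizes can achieve, or what the value is in games with more actions or states.

# A. Proofs

## A.1. Proof of Proposition 1

If $q_t<p$, the consumer refuses and the firm earns at most $l<V$. Otherwise it earns at most $q_th+(1-q_t)g\le V$. This proves the first part.

For the second, let $b_t$ be the probability that consumer $t$ buys, and let $\underline b$ be the limit inferior of its averages. Put $d_0=\min\{g-h,l-w\}<g-l$. Since $q_t\ge pb_t$, the firm's expected payoff in period $t$ is at most
$$l+(g-l)b_t-d_0q_t\le l+(g-l-d_0p)b_t .$$
Always playing $L$ yields $l+(g-l)\underline b$. Hence $\underline b=0$ in equilibrium, and the payoff is $l$. □

## A.2. Proof of Theorem 1

Fix an integer $j\ge2$ with $(j+1)p<j$. Let $\theta\le p/(2j)$ be the constant in Lemma 4 below, which depends only on the game and $j$. We may assume that $\eta\le\theta/2$ and that $\nu=(p+\eta)/j$ satisfies $(j+1)\nu<1$. It suffices to prove the theorem with $2\eta$ in place of $\eta$.

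We use only one property of consumers:

**(C)** Consumer $t$ buys for sure if $q_t\ge p+\eta/4$, and refuses for sure if $q_t\le p-\eta/4$.

This also holds with sufficiently weak signals. Below, "buys" and "refuses" mean with probability one.

The construction depends on a large integer $x_0$. Positive constants $c,C$, and the constants in $O(\cdot)$ and $\asymp$, depend only on the game, $j$, and $\eta$. Terms $o(\cdot)$ refer to $x_0\to\infty$ and are uniform over dates and equilibria.

### A.2.1. The parameters

**Stages** Put $k_*=3j+1$, $A=20^{k_*}$, and $x_k=2^kx_0$. Define
$$E_k=\begin{cases}x_k^{\,20^{k_*-k}}&k<k_*,\\ x_k^A&k\ge k_*,\end{cases}\qquad D_k=x_k^{40A},\qquad T_k=E_kD_k,\qquad t_k=\sum_{i<k}T_i .$$
Stage $k$ is the interval $[t_k,t_{k+1})$, on which $\varepsilon^t=2/D_k$. The expected number of experiments on each action in this stage is $E_k$. We also use
$$W_k=x_k^2D_k,\qquad U_k=x_k^{3A},\qquad \lambda_k=\log x_k,\qquad J_k=\Big\lfloor\frac{\log x_k}{2\log\lambda_k}\Big\rfloor .$$
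Let $y_k=E_k$ for $k<k_*$ and $y_k=x_k$ otherwise. Put $M_k=y_k^6$ and $\gamma_k=y_k^{-8}$. Then $y_k\ge x_k$ and $E_{k-1}\ge cy_k^{20}$. We omit the index of the current stage.

**Schedule** A *run* is a sample path. Runs will be divided into cohorts $K_0,\ldots,K_j$, each of probability $\nu+o(1)$, and a remainder $Y$. All start in a common *pool* on $H$. The cohorts $Y,K_1,\ldots,K_j$ split off in turn, leaving $K_0$. Stage $k\ge1$ begins with event $k$ in the following table. Cohort indices are read modulo $j+1$.

| Event | Type | Trigger | Recruit | Leaver |
|---|---|---|---|---|
| $1$ | $Y$ splits off | | | |
| $3i-1$, $1\le i\le j$ | $K_i$ splits off | | | |
| $3i$, $1\le i\le j$ | boycott | pool | $K_i$ | $K_i$ |
| $3i+1$, $1\le i<j$ | boycott | pool | $K_i$ | none |
| $k_*+i$, $i\ge0$ | boycott | $K_i$ | $K_{i-1}$ | $K_i$ |

A cohort that splits off or is the leaver is next scheduled to play $L$. Any other trigger or recruit is next scheduled to play $H$. The remaining cohorts are *bystanders* and keep their actions. Just before every boycott, the probability scheduled on $H$ is $j\nu+o(1)$.

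A trigger or recruit at event $k$ that is not the leaver begins a *stay*. The stay ends at the next event $k'$ at which it is the trigger. Its *assigned size* $R$ is defined by
$$\frac{Rl+\Theta g}{R+\Theta}=h-\gamma_{k'},\qquad \Theta=E_k+\cdots+E_{k'-1}.$$
The pool also begins a stay at $k=0$, with $k'=3$. The longest stage of a stay is the first for the pool's stays before event $k_*$, and the last for all other stays. For every stay,
$$cy_{k'}^{20}\le R\asymp\Theta\le Cx^A .$$
A leaver's assigned size is $R=x$. The size assigned to the trigger of event $k$ is thus always of order $y_k$.

**Step sizes** Write $m_n=1/\alpha^n$. The *position* of an action is its number of plays. Its *memory*, $m_H$ or $m_L$, is the value $m_n$ used at its latest play. Let $m_0$ be the size assigned to the pool at time zero. Set $m_n=m_{n-1}+1$, except at two kinds of *marks*:

- A *restart of size $m$* at $n$ sets $m_n=m$.
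- A *burst of size $m$* at $n$ sets $m_{n+i-1}=m\lambda^{2(J-i)}$ for $i=1,\ldots,J$.

Every mark applies to both actions in all runs, but we write each for a particular cohort and action. Let $\Lambda$ and $\Pi$ denote the positions of the latest marks written for the cohort's actions $L$ and $H$, respectively. Initially $\Lambda=0$. Positions are rounded up.

At a split, write a restart for $H$ at $t_k-\Lambda$, of size $z\gamma^{-2}$. Here $\gamma$ belongs to the next boycott. The constant $z$ makes $e^{-2z/\sigma^2}$ equal to the fraction of the pool that should split off, where $\sigma^2$ is the variance of the payoff from $(H,\text{buy})$.

At a boycott, write the following marks in order. The constant $\kappa$ solves $l+(g-l)\kappa/(\kappa+1/4)=(h+l)/2$, and $R$ is the size assigned to the cohort at this event.

| Cohort and action | Mark | Size | Position |
|---|---|---|---|
| trigger, $H$ | burst | $M$ | $t_k-\Lambda$ |
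| trigger, $L$ | burst | $R$ | $\Lambda+W$ |
| recruit, $L$ | restart | $\kappa W$ | $t_k-\Pi+W/4$ |
| recruit, $L$ | restart | $\sqrt D$ | $t_k-\Pi+W/2$ |
| recruit, $L$ | burst | $R$ | $t_k-\Pi+W+\sqrt D$ |
| leaver, $H$ | restart | $U$ | $\Pi+\beta xD(1+x^{-1/3})$ |

In the last row, $\beta=(h-l)/(g-h)$.

Let $I_k(K,a)$ be the set of stages before $k$ in which cohort $K$ is scheduled on $a$, and put $n_k(K,a)=\sum_{i\in I_k(K,a)}T_i$. Since $n_k(K,H)+n_k(K,L)=t_k$ and $W_k$ grows geometrically, a mark written for $(K,a)$ at event $k$ lies within $O(W_k)$ of $n_k(K,a)$. Call $I_k(K,a)$ the *index set* of the mark.

**Lemma 1** (Separation)**.** *For large $x_0$, the following hold.*

1. *Suppose $K$ takes part in event $k$, or $a$ is its scheduled action. Every mark within $2xW$ of $n_k(K,a)$ has index set $I_k(K,a)$. It was written for action $a$ of $K$, or of a cohort that shared this index set with $K$ in the pool. For a bystander, there is no such mark.*
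2. *Let $s$ be the longest stage of a stay. There is no mark in the $cT_s$ positions before the $H$-mark written for that cohort at event $s+1$.*
3. *The parameters are admissible.*

*Proof.* Any two stage lengths differ by a factor of at least four. Sums over two distinct index sets therefore differ by at least two thirds of the largest $T_i$ in their symmetric difference. Also, $T_i\ge x_i^{18}W_i$.

For part 1, compare distinct index sets belonging to events $k$ and $k'$, and let $\bar k=\max\{k,k'\}$. It suffices that they differ at an index $\bar k-O(1)$. This is automatic for bounded $\bar k$. From stage $k_*$ on, the schedule has period $j+1$. The nonempty patterns are a residue class, its complement, and all stages. Since $j\ge2$, the pattern identifies the cohort and action. For large $\bar k$, two sets that agree from $\bar k-2(j+1)$ onward share a full period of their patterns, and are therefore equal.

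It remains to identify equal index sets. A set contains $0$ exactly when it belongs to $H$. A nonempty set for $L$ identifies its cohort by its first element. A set for $H$ that is not an initial segment does so by its first missing element. The other sets arise in the pool. A bystander receives no mark at event $k$, and its index set grows in stages $k-1$ and $k$.

For part 2, first let $s<k_*$. An index set that omits $0$ and all stages from $k_*$ on has sum $o(T_0)$. One that contains a stage from $k_*$ on has sum at least $4T_0$. The remaining index sets of marks are initial segments, whose sums are the dates $t_i$. The claim follows.

Now let $s\ge k_*$. An index set whose largest element is not $s$ has sum at most $T_s/3$ or at least $4T_s$. The only index sets of marks with largest element $s$ belong to the trigger's $H$ and the recruit's $L$ at event $s+1$. These differ at $s-1$ if $s>k_*$, and at $0$ if $s=k_*$. Their sums thus differ by at least $cT_s$.

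For part 3, every mark is preceded by an unmarked stretch longer than the first memory it prescribes. This follows from part 1 and the table. Hence $m_{n+1}\le m_n+1$, which gives the third step-size condition and $\sum\alpha^n=\infty$. A mark of size $m$ and the stretch after it contribute $O(1/m)$ to $\sum(\alpha^n)^2$. Event $k$ has at most six marks, each of size at least $cx_k$, so the sum is finite. Finally, $\varepsilon^t\downarrow0$ and $\sum\varepsilon^t=2\sum E_k=\infty$. □

### A.2.2. Auxiliary lemmas

Fix an equilibrium. The payoffs $r_t(a)$ that the actions would yield are independent across periods and uniformly sub-Gaussian. Their means lie in $[w,h]$ for $H$ and in $[l,g]$ for $L$. By Assumption 1, there is $\pi>0$ such that the events $r_t(a)\le w-1$ and $r_t(a)\ge g+1$ each have probability at least $\pi$.

After the play at position $n$, the payoff from position $i\le n$ has weight $\rho_i=\alpha^i\prod_{i<s\le n}(1-\alpha^s)$. These weights are nondecreasing in $i$, are at most $1/m_n$, and sum to at most one. Let $\xi_i$ be the deviation of that payoff from its mean.

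Call a run *good* if the following hold for both actions and every $k$.

- **(G1)** For all $n'\le n$, $\ \big|\sum_{i=n'}^n\rho_i\xi_i\big|\le\log(n+x_0)\big(\sum_{i=n'}^n\rho_i^2\big)^{1/2}$.
- **(G2)** In every interval before $t_{k+1}$, the number of experiments on the action is within $\lambda\sqrt e+\lambda^2$ of its mean $e$.
- **(G3)** There is no experiment in $[t_k,t_k+D/x]$ or in $[t_k+W,t_k+W+D/x]$.
- **(G4)** In every burst, some play of the action pays at most $w-1$.

**Lemma 2.** *A run is good with probability $1-o(1)$.*

*Proof.* The $\xi_i$ are sub-Gaussian martingale differences, and the weights are deterministic. Thus (G1) fails with probability at most $C\sum_n(n+1)e^{-c\log^2(n+x_0)}$. By Bernstein's inequality, (G2) fails with probability at most $\sum_kx_k^Ce^{-c\lambda_k^2}$. For (G3) and (G4), the bounds are $C\sum_k1/x_k$ and $C\sum_k(1-\pi)^{J_k}$. All four tend to zero. □

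Statements about runs now refer to good runs. Let $\bar Q$ be the estimate obtained by replacing each payoff received with its mean. Take $Q^0(H)=h$ and $Q^0(L)=l$, so that $\bar Q(H)\in[w,h]$ and $\bar Q(L)\in[l,g]$.

By (G1), the noise contributed by the last $s$ plays of an action with memory $m$ is
$$O\big(\lambda\min\{m^{-1/2},\sqrt s/m\}\big).\tag{1}$$
Since $m_n\ge c(n+x_0)^c$, we always have $Q=\bar Q+o(1)$. Between marks, an estimate $Q$ with memory $m$ becomes $(mQ+r_1+\cdots+r_s)/(m+s)$ after payoffs $r_1,\ldots,r_s$.

**Lemma 3** (Bursts)**.** *During a burst of size $m$, the estimate stays within $O(\lambda/m)$ of its starting value. After one of the $J$ plays, it is at least $1/(2xm)$ below that value.*

*Proof.* The steps $\delta_i$ lie in $[1/(xm),1/m]$ and grow by the factor $\lambda^2$. Play $i$ moves the estimate by $O(\lambda\delta_i)$, so the plays before it move it by $O(\delta_i/\lambda)$ in total. The play supplied by (G4) lowers it by at least $(1-o(1))\delta_i$. □

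The next lemma prevents a boycott from ending early.

**Lemma 4.** *There are constants $d$ and $\theta>0$, depending only on the game and $j$, with the following property. Suppose consumers refuse in periods $s_0,\ldots,t-1$ of a stage. Let $K$ be an event of probability at least $\nu-o(1)$, determined before $s_0$. Suppose each run in $K$ has $L$ greedy at some date in $[s_0,t-d-1]$, and has $m_L\ge cx\,m_H$ throughout. Then, for large $x_0$,*
$$\mathbb P[K\text{ occurs and }L\text{ is played at }t]\ge\theta .$$

*Proof.* Put $\Psi=m_H(Q(H)-Q(L))$. Let $X_s=1$ if there is an experiment on $L$ at $s$, and $X_s=r_s(H)-(l+w)/2$ otherwise. These variables are independent and uniformly sub-Gaussian, with mean at most $-(l-w)/4$.

A play of $L$ changes $\Psi$ by $O(\lambda/x)\le1$. A play of $H$ with new memory $m'\le m_H+1$ replaces it by
$$(m'-1)(Q(H)-Q(L))+r_s(H)-Q(L)\le\Psi^++X_s .$$
If $L$ is greedy at $t-i-1$ and $H$ is greedy at $t-i,\ldots,t$, it follows that
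$$1+X_{t-i-1}^++X_{t-i}+\cdots+X_{t-1}\ge0 .$$
The probability of this inequality decays exponentially in $i$. Choose $d$ so that these probabilities sum to at most $p/(4j)$ over $i\ge d$.

With probability at least $p/(2j)$, then, $K$ occurs and there is a date in $[t-d,t]$ at which $L$ is greedy and $Q(L)<g+1$. From the first such date through $t$, with conditional probability at least $(\pi/2)^{d+1}$, there is no experiment and $L$ always pays at least $g+1$. In that case $L$ remains greedy. Take $\theta=(\pi/2)^{d+1}p/(2j)$. □

We say that a run is *parked* when it satisfies (2) below. Its greedy action is then $L$.

**Lemma 5** (Parking)**.** *Suppose consumers refuse from date $s$ on. Consider a run that at $s$ has $Q(H)>l+c$, $H$-memory $\mu\in[cx^6,CU]$, and $L$-memory between $\mu^3$ and $C\sqrt D$. The run may instead be inside an $H$-burst of size $\mu$. Suppose it meets no further mark. Then it plays $H$ only $O(\mu)$ times in $[s,s+W]$, and at dates in $[s+W/9,s+W]$,*
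$$|Q(L)-l|\le\frac1\mu,\qquad l-\frac{C\lambda x^2}{\mu}\le Q(H)\le l-\frac3\mu .\tag{2}$$
*Without experiments or marks, (2) persists for another $O(\sqrt D)$ periods, whatever consumers do.*

*Proof.* By (1), $Q(L)\ge l-1/\mu$ throughout. After $C\mu$ plays of $H$, we have $Q(H)<l-c$, and this remains so. There are $O(x^2)$ experiments. This proves the first claim and shows that $m_H\asymp\mu$ once any burst is over.

From $s+D$ on, $L$ has been played at least $D/2$ more times, so $Q(L)=l+O(\lambda/\sqrt D)$. At some date in $[s+D,s+2D]$, $L$ is greedy and hence $Q(H)\le l+1/\mu$. After $i=O(\mu)$ further plays of $H$,
$$Q(H)\le l+(1-ci+C\lambda\sqrt i)/\mu .$$
By (G2), $i\ge cx^2$ from $s+W/9$ on. This gives the upper bound on $Q(H)$.

The last greedy play of $H$ started from $Q(H)\ge l-1/\mu$. That play and the $O(x^2)$ later experiments each moved $Q(H)$ by $O(\lambda/\mu)$. This gives the lower bound. Finally, $O(\sqrt D)$ further plays of $L$ move $Q(L)$ by $O(\lambda\sqrt D/W)=o(1/\mu)$. □

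Each conclusion of Lemma 5 at a given date uses its hypotheses only before that date.

### A.2.3. The path of play

We prove the following by induction over time. Outside the first $2W_k$ periods of each stage $k$, consumers buy and every run's scheduled action is greedy. The estimate of that action is within $o(1)$ of its expected payoff against a buyer.

While this holds, positions at event $k$ are within $O(W_k)$ of the values $n_k(K,a)$, so Lemma 1 determines which marks a run meets. Moreover, only $O(W_k)$ consumers through stage $k$ fail to buy. Each payoff has weight at most the reciprocal of the current memory, and the initial estimate has at most $m_0$ times that weight. Therefore
$$h-\bar Q(H)\le CW_k/m_H,\qquad g-\bar Q(L)\le CW_k/m_L .\tag{3}$$
Neither left-hand side increases while consumers buy.

We also maintain, for a run during a stay, that
$$Q(L)=\frac{Rl+ig}{R+i}+O(\lambda/\sqrt R),\tag{4}$$
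where $\Lambda+i$ is its $L$-position. Up to $J$ plays, $i$ counts its experiments on $L$ since it reached $\Lambda$. This holds at time zero, and Step 5 establishes it at the start of later stays. Experiments during intervening boycotts add an error $O(x^2/R)$, which (4) absorbs.

**Step 1: Bystanders and periods between events.** A run on $L$ has $Q(L)=g+o(1)$ and $Q(H)\le h+o(1)$ while consumers buy. It therefore stays on $L$.

Consider a run on $H$ whose stay ends at event $k'$. Let $\Theta'$ be the expected number of experiments on $L$ that remain in the stay. By (G2), (4), and $R\ge cy_{k'}^{20}$,
$$c\,\Theta'/\Theta-o(\gamma_{k'})\le h-\gamma_{k'}-Q(L)\le C\,\Theta'/\Theta+o(\gamma_{k'}).\tag{5}$$
Let $s$ be the longest stage of the stay. Before any fixed final fraction of stage $s$, (5) gives $Q(L)\le h-c$, so $H$ is greedy. In a sufficiently small final fraction, Lemma 1(2) gives $m_H\ge cT_s$. Then (1) and (3) yield
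$$Q(H)=h+O\big(x^2/E_s+\lambda/\sqrt{T_s}\big)=h+o(\gamma_{k'}).\tag{6}$$
Again $H$ is greedy. Only the pool's stays can continue beyond their longest stage, and Step 2 covers them.

During a boycott, a bystander's scheduled action has memory at least $xW$, by Lemma 1(1). By (3), its estimate remains within $o(1)$ of $h$ or $g$. A bystander on $H$ has $\Theta'/\Theta\ge c$. Hence bystanders keep their actions, whatever consumers do during the boycott.

**Step 2: Splits.** Let $\gamma$ belong to the next boycott, and put $\mu=z\gamma^{-2}$. The pool reaches the restart within $O(x^A)$ periods after $t_k$. By (5) and (6), it then has $Q(H)=h+o(\gamma)$ and $Q(L)=h-\gamma+o(\gamma)$. There are no experiments until $t_k+D/x$.

While consumers buy, successive payoffs from $H$ are iid. Draw them in advance, and let $S_i$ be the sum of the first $i$ deviations from $h$. After $i$ plays,
$$Q(H)=h+S_i/(\mu-1+i)+o(\gamma).$$
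Meanwhile, $Q(L)\ge h-\gamma-o(\gamma)$, however often $L$ is played.

Fix a small $\delta>0$. If $S_i>-(1-\delta)\gamma(\mu+i)$ for every $i$, the run never plays $L$ in this interval. If $S_i<-(1+\delta)\gamma(\mu+i)$ for some $i\le x\mu$, it plays $H$ at most $x\mu$ more times in the interval.

By Donsker's theorem, $\gamma S_{\lfloor u/\gamma^2\rfloor}$ converges to $\sigma B_u$, where $B$ is standard Brownian motion. Kolmogorov's maximal inequality on dyadic blocks makes crossings after a large value of $u$ uniformly unlikely. The standard line-crossing formula is
$$\mathbb P[\sigma B_u<-b(z+u)\text{ for some }u\ge0]=e^{-2b^2z/\sigma^2},\qquad b>0 .$$
Letting $\delta\to0$, the two kinds of runs have the intended probabilities, up to $o(1)$.

Define the new cohort as the runs that play $H$ at most $x\mu$ more times in the interval, and the new pool as those that never play $L$ in it. Remove the others from the good set. There are only $j+1$ splits, so this removes probability $o(1)$ in total. Probability at least $j\nu-o(1)$ remains on $H$ throughout. By (C) and induction over periods, consumers do keep buying.

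At the end of the interval, the new cohort has $Q(L)=g+o(1)$. The only mark the pool can meet before the next event is a leaver's restart, of size of order $U$. Thus (6) continues to hold, the pool stays on $H$, and it reaches the next event with $m_H\ge cD$.

It remains to treat a boycott. Denote the trigger by $Z$ and the recruit by $K$. By Step 2 or by Step 6 of the previous event, runs in $K$ have $Q(H)=h+o(1)$ and satisfy one of the following.

- **(a)** They have just split off. Their $H$-position lies in $[\Pi,\Pi+CU]$, their $H$-memory lies in $[cx^{16},CU]$, and their assigned size is $x$.
- **(b)** They were the last leaver. Their $H$-position is below the restart at $\Pi$ by $O(x^{2/3}D)$, and $m_H\asymp xD$.

Until its first restart, at date $t_k+W/4+o(W)$, the recruit has $m_L\ge xW$ and stays on $L$.

**Step 3: The boycott starts.** Let $R_0$ and $\Theta$ belong to the stay that $Z$ is ending. Put $\tau=t_k+\Theta$ and $\Delta=\gamma R_0$. By (G2), its runs reach their $H$-burst at dates $\tau+O(\lambda\sqrt{R_0})=\tau+o(\Delta)$. Before arrival they have $m_H\ge cD$, so they stay on $H$ even if consumers stop buying during the arrivals.

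Until $\tau+3\Delta$, they have $Q(L)=h+O(\gamma)$, because $m_L\ge R_0$. By Lemma 3, one play of the burst would leave $Q(H)$ below $h-c/(xM)$. Since $1/(xM)\ge y^{-7}$ and $\gamma=y^{-8}$, the run would then stay on $L$. Thus each run in $Z$ plays $H$ at most $J$ times between arrival and $\tau+3\Delta$.

Bystanders on $H$ have probability at most $(j-1)\nu+o(1)$. By (C), a consumer in $[\tau+\Delta,\tau+3\Delta]$ fails to refuse only if runs of $Z$ with probability at least $\nu/2$ play $H$. Summing over dates shows that there are $O(J)$ such consumers. Since $\Delta\ge cy^{12}$, this interval contains $x$ consecutive refusals. Every run of $Z$ has $L$ greedy during one of the first $J+1$ of them.

**Step 4: The boycott continues until $t_k+W$.** Assume inductively that the refusals have continued up to the current date.

Lemma 5 applies to $Z$ with $\mu=M$, since $R_0\ge cy^{20}\ge M^3$. Its runs satisfy $m_L\ge cx\,m_H$ throughout, and are parked from $t_k+W/8$ on.

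Consider $K$. In case (a), it plays $H$ only $O(U)$ more times, since $Q(H)$ would then stay below $l-c$. In case (b), the same is true once it passes $\Pi$. Its $H$-position is therefore always $\Pi+O(x^{2/3}D)$, and it reaches its second $L$-restart at $t_k+W/2+o(W)$. Between the two restarts, $Q(L)$ falls from $g+o(1)$ to $(h+l)/2+o(1)$. Greedy plays of $H$ require $Q(H)\ge Q(L)$, and experiments have negligible effect. So $Q(H)\ge(h+l)/2-o(1)$ at the second restart.

In case (b), the run passes $\Pi$ before the second restart. Otherwise, its $O(x^{2/3}D)$ plays of $H$ would leave $Q(H)=h+o(1)$. It could then play $L$ only by experiment once $Q(L)<h-c$, whereas reaching the second restart takes $cW$ such plays.

Consequently, $K$ also satisfies $m_L\ge cx\,m_H$ throughout. Lemma 5 applies from the second restart, with $\mu\ge cx^{16}$ in case (a) and $\mu\asymp U$ in case (b). So $K$ is parked before $t_k+W$, at an $H$-position in $[\Pi,\Pi+CU]$.

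At each date, at most one of $Z$ and $K$ has runs in which $H$ is greedy: $Z$ before $t_k+W/8$, and $K$ afterward. Applying Lemma 4 to that cohort gives
$$q_t\le j\nu-\theta+o(1)\le p-\eta/4 .$$
The next consumer therefore refuses, which completes this induction.

**Step 5: The boycott ends.** A run of $Z$ completed its $H$-burst with memory $M$ and $Q(H)=h+O(\lambda/M)$. All its $i$ later plays of $H$ met refusals, so
$$Q(H)=\frac{Mh+iw}{M+i}+O(\lambda/\sqrt M).$$
Comparing with (2) gives $i=M(h-l)/(l-w)+O(\lambda y^3)$. The date is the sum of the two positions. All runs of $Z$ therefore reach their $L$-burst within $O(\lambda y^3)$ periods of
$$\tau'=t_k+W+M(h-l)/(l-w).$$
They remain parked until arrival.

We claim that only $O(\lambda y^3)$ consumers fail to buy between the first arrival and $t_k+W+D/x$. As long as this bound holds, (1) and (2) give $Q(H)\ge l-O(\lambda y^{-3})$ in $Z$. Its burst has size of order $y$. By Lemma 3, one play would leave $Q(L)$ below $l-c/(xy)\le l-cy^{-2}$. Each run therefore plays $L$ at most $J$ times after arrival.

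After the last arrival, (C) implies that a consumer fails to buy only if runs of $Z$ with probability at least $\eta/2$ play $L$. There are at most $2J/\eta=o(\lambda y^3)$ such dates. This proves the claim by induction over dates.

By $\tau'+xM$, the runs of $Z$ have $Q(H)=h+o(1)$ and $Q(L)=l+O(\lambda/R)$. They play $H$, and consumers buy from then on.

The recruit remains parked until it reaches its burst at $t_k+W+\sqrt D+O(U)$, which is later than $\tau'+xM$. From then on, $Q(H)\ge l-O(\lambda/\sqrt\mu)$. In both cases (a) and (b), $\lambda/\sqrt\mu=o(1/(xR))$. By Lemma 3, the recruit also plays $L$ at most $J$ more times before $t_k+W+D/x$.

At that date, both cohorts have $Q(H)=h+o(x^{-1/2})$ and $Q(L)=l+O(\lambda/R)$. Any unfinished part of a burst changes $Q(L)$ by $O(\lambda/R)$. This establishes (4) for both.

**Step 6: The leaver returns to $L$.** For the leaver, (4) holds with $R=x$. Thus $H$ is greedy while $i<\beta x(1-x^{-2/5})$, and $L$ is greedy once $i>\beta x(1+x^{-2/5})$. By (G2), the leaver plays $H$ a total of
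$$\beta xD\big(1+O(x^{-2/5})\big)$$
times past its previous $H$-mark before settling on $L$. By $t_k+2W$ it has $Q(L)=g+o(1)$.

During the rest of the stage, it plays $H$ only in $O(x^A)$ experiments. It therefore stops short of its $H$-restart by $O(x^{2/3}D)$ positions, with $m_H\asymp xD$. This is condition (b) for the next event, and the induction is complete.

**Step 7: Frequencies.** At a date in stage $k\ge1$, at least $T_{k-1}$ periods have elapsed. Only $O(W_k)$ of them lie in the initial intervals $[t_i,t_i+2W_i]$, and $W_k/T_{k-1}\to0$. These intervals therefore have density zero. In every other period from stage $k_*$ on, consumers buy and $q_t=j\nu+o(1)$. For large $x_0$, this lies in $(p,p+2\eta)$. □

## A.3. Proof of Theorem 2

If $h>l$, Theorem 1 gives a long-run payoff of at least $V-\eta(g-h)$ for every $\eta>0$. Proposition 1 gives the matching upper bound.

Suppose $h<l$, and fix any admissible parameters. Both actions are played infinitely often almost surely. The difference $Q-\bar Q$ follows the recursion $e_{n+1}=(1-\alpha^n)e_n+\alpha^n\xi_n$, where the $\xi_n$ are martingale differences with bounded conditional variance. Under the first two step-size conditions, this recursion converges to zero almost surely (Tsitsiklis 1994, Lemma 1). Hence
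$$\limsup Q(H)\le h<l\le\liminf Q(L)$$
almost surely. It follows that $q_t\to0$, that consumers eventually refuse, and that the long-run payoff is $l$. □
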